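# STRONG LAWS FOR BOOTSTRAP MOMENTS DRAWN FROM SORTED DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X,X_1,X_2,\ldots$ be independent, identically distributed random variables with $E|X|^r<\infty$. Strong consistency of the bootstrap $r$th moment depends on how the bootstrap samples for different $n$ are coupled. We consider all couplings in which, given the data, draws in different positions are pairwise independent. The best of them is obtained by sorting the data and reusing one sequence of uniform variables: for any bootstrap sample sizes $m(n)\to\infty$, it is strongly consistent whenever any of them is, and an explicit series decides when this happens. It is strongly consistent for all $m(n)\to\infty$ if and only if $|X|^r$ satisfies an entropy condition. A finite moment of order $|X|^r\log\log|X|$ suffices, and the iterated logarithm cannot be lowered. For this coupling the Marcinkiewicz–Zygmund laws, with no relation between the two sample sizes, also require an entropy condition. The law of the iterated logarithm requires only $EX^{2r}<\infty$.

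**KEY WORDS AND PHRASES.** Bootstrap moment, quantile coupling, entropy, strong law, law of the iterated logarithm.

**2020 AMS SUBJECT CLASSIFICATION CODES.** Primary 60F15; secondary 62G09, 60B12.

## 1. INTRODUCTION

Fix a positive integer $r$, and let $X,X_1,X_2,\ldots$ be independent, identically distributed (i.i.d.) real random variables with distribution function $F$ and $E|X|^r<\infty$. Write $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$, and put $\mu_r=EX^r$ and $\mu_{n;r}=n^{-1}\sum_{l\le n}X_l^r$. Probability and expectation given the whole data sequence are denoted by $P^*$ and $E^*$. A *scheme* is an array $\{X_{nj}:n,j\ge1\}$ such that, under $P^*$,

(S1) for each $n$, the variables $X_{n1},X_{n2},\ldots$ are i.i.d. with distribution function $F_n$;

(S2) $X_{nj}$ and $X_{n'j'}$ are independent whenever $j\ne j'$.

Condition (S1) is the bootstrap of Efron [1]. Condition (S2) holds whenever different positions $j$ use separate random numbers. The bootstrap moments are

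$$\mu^*_{m,n;r}=\frac1m\sum_{j=1}^mX_{nj}^r. \tag{1.1}$$

For a sequence of positive integers $m(n)\to\infty$, strong consistency means that

$$\mu^*_{m(n),n;r}\to\mu_r\quad\text{a.s.}, \tag{1.2}$$

that is, with $P^*$-probability 1 for almost every data sequence.

Let $U_1,U_2,\ldots$ be i.i.d. uniform on $(0,1)$ and independent of the data. Independent rows form a scheme, and so does $X_{nj}=X_{\lceil nU_j\rceil}$. A third example is the *sorted scheme*

$$X_{nj}=F_n^{-1}(U_j), \tag{1.3}$$

in which $X_{nj}$ is the $\lceil nU_j\rceil$th smallest of $X_1,\ldots,X_n$. For each fixed $n$ all schemes have the same law.

Bickel and Freedman [2] proved the weak law for the bootstrap mean with no relation between $m$ and $n$. The strong laws of Athreya [3], Hu [4], Csörgő [5] and Arenal-Gutiérrez, Matrán and Cuesta-Albertos [6] all impose growth conditions on $m(n)$. For example, by [6], (1.2) holds for $r=1$ if $E|X|^\theta<\infty$ and $m(n)/(n^{1/\theta}\log n)\to\infty$ for some $\theta\ge1$. Csörgő and Wu [7] obtained necessary conditions in two models of the bootstrap. The almost sure rates of Mikosch [8] and of Ahmed, Li, Rosalsky and Volodin [9] have $\log n$ in place of the classical iterated logarithm. A survey is given in [10].

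The statement in [4] stands apart from the others. It asserts (1.2) when $E|X|^{r+\delta}<\infty$, $0<\delta\le r$, and $m(n)$ grows at least like $n^\beta$ with $\beta>(r-\delta)/(r+\delta)$. Thus every $\beta>0$ would do when $EX^{2r}<\infty$. The joint law of the rows is not specified there, and for independent rows the statement is false (Remark 1). This suggests a question. Is there a scheme for which it is true, and what conditions does the *best* scheme need?

We show that the sorted scheme is best for every $F$ and every $m(n)\to\infty$, and we find its exact condition for (1.2). Under the moment assumption of [4] it needs no growth condition at all. We also determine when it obeys the strong law, the Marcinkiewicz–Zygmund laws and the law of the iterated logarithm as $m$ and $n$ tend to infinity independently.

The representation (1.3) is a standard tool for bootstrapped empirical processes; see Csörgő and Mason [11]. Removing the largest summand, as we do in Lemma 2.6, follows the idea of Mori's trimmed strong laws [12]. An equivalent form of our entropy condition occurs in the work of Li, Qi and Rosalsky [13] on a different problem, the convergence of $\sum n^{-2}|X_1+\cdots+X_n|$.

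## 2. RESULTS AND PROOFS

Throughout, $m,n\to\infty$ means $\min(m,n)\to\infty$, and $LLx=\log\log\max(x,e^e)$. The letter $C$ denotes absolute constants. Let $\mathcal H$ be the class of random variables $Y\ge0$ with $EY<\infty$ and

$$\sum_{i=0}^\infty w_i\log\frac1{w_i}<\infty,\qquad\text{where } w_i=E\,YI[2^i<Y\le2^{i+1}].$$

Terms with $w_i=0$ are omitted. Thus $Y\in\mathcal H$ when its mean is spread over the dyadic scales with finite entropy.

**THEOREM 2.1.** *Let $E|X|^r<\infty$ and $m(n)\to\infty$. Let $\Delta$ be the set of pairs of integers $(i,k)$, $0\le i\le k$, such that $2^i\le m(n)<2^{i+1}$ for some $n\in[2^k,2^{k+1})$. If*

$$\sum_{(i,k)\in\Delta}2^i\min\{2^{-k},\,P(|X|^r>\epsilon2^i)\}<\infty\quad\text{for every }\epsilon>0, \tag{2.1}$$

*then the sorted scheme satisfies (1.2). If (2.1) fails, then for every scheme $\limsup_n|\mu^*_{m(n),n;r}-\mu_r|>0$ a.s.*

**THEOREM 2.2.** *Let $E|X|^r<\infty$. The following are equivalent.*

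(i) $|X|^r\in\mathcal H$.

(ii) *For the sorted scheme, $\mu^*_{m,n;r}\to\mu_r$ a.s. as $m,n\to\infty$.*

(iii) *For each sequence $m(n)\to\infty$, some scheme satisfies (1.2).*

**THEOREM 2.3.** *Let $E|X|^r<\infty$ and use the sorted scheme.*

(a) *Let $1<p<2$. Then $m^{1-1/p}(\mu^*_{m,n;r}-\mu_{n;r})\to0$ a.s. as $m,n\to\infty$ if and only if $|X|^{rp}\in\mathcal H$.*

(b) *If $EX^{2r}<\infty$, then*

$$\lim_{m,n\to\infty}\frac1{\sqrt{mLLm}}\sum_{j=1}^m\Big\{(X_{nj}^r-\mu_{n;r})-(F^{-1}(U_j)^r-\mu_r)\Big\}=0\quad\text{a.s.} \tag{2.2}$$

*Consequently*

$$\limsup_{m,n\to\infty}\ \pm\sqrt{\frac m{2LLm}}\,(\mu^*_{m,n;r}-\mu_{n;r})=\sqrt{\operatorname{Var}X^r}\quad\text{a.s.}, \tag{2.3}$$

*and the same holds along $m=n$. If $EX^{2r}=\infty$, the left side of (2.3) is a.s. infinite.*

The proofs rest on three lemmas about an i.i.d. sequence $Y,Y_1,Y_2,\ldots$ of nonnegative variables, independent of $\{U_j\}$. Put

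$$T(y)=P(Y>y),\qquad T_n(y)=\frac1n\sum_{l=1}^nI[Y_l>y],\qquad \bar T=\sup_nT_n .$$

For $0<u<1$ put

$$Q(u)=\int_0^\infty I[u<T(y)]\,dy,\qquad Q_n(u)=\int_0^\infty I[u<T_n(y)]\,dy,\qquad\bar Q=\sup_nQ_n .$$

Then $Q_n(u)>y$ if and only if $u<T_n(y)$. The same relation links $Q$ with $T$, and $\bar Q$ with $\bar T$. Let $N_m(t)$ be the number of $j\le m$ with $U_j<t$. Exactly $N_m(T_n(y))$ of the variables $Q_n(U_1),\ldots,Q_n(U_m)$ exceed $y$.

To connect this with (1.3), write $x^r=(x^+)^r+(-1)^r(x^-)^r$. Let $g$ be either of the monotone functions $(x^\pm)^r$, and take $Y_l=g(X_l)$. After replacing $U_j$ by $1-U_j$ when $g$ is nondecreasing, we have

$$g(X_{nj})=Q_n(U_j),\qquad g(F^{-1}(U_j))=Q(U_j)\quad\text{a.s.} \tag{2.4}$$

Indeed, two nonincreasing functions on $(0,1)$ with the same distribution agree almost everywhere. So each convergence assertion for the sorted scheme need only be proved for $Q_n(U_j)$, with $0\le Y\le|X|^r$.

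**LEMMA 2.4.** Let $h(a)=\sum_{d\ge0}\min(2^{-d},a)$, let $EY<\infty$ and let $\epsilon>0$. Then $Y\in\mathcal H$ if and only if $\sum_ih(2^iT(\epsilon2^i))<\infty$. In particular, a nonnegative variable dominated by a member of $\mathcal H$ is in $\mathcal H$. Moreover, $E\,Y\,LLY<\infty$ implies $Y\in\mathcal H$.

**PROOF.** The function $h$ is nondecreasing, countably subadditive and bounded by 2. Also $h(a)\sim a\log_2(1/a)$ as $a\downarrow0$, so $Y\in\mathcal H$ if and only if $\sum h(w_i)<\infty$.

Since $h(2a)\le2h(a)$, a shift of the index shows that convergence of the series in the lemma does not depend on $\epsilon$. Take $\epsilon=1$ and $a_i=2^iT(2^i)$. We have

$$w_i\le2a_i,\qquad a_i\le\sum_{d\ge0}2^{-d}w_{i+d},\qquad h(2^{-d}w)\le2^{-d}\{dw+h(w)\}.$$

Hence $\sum h(w_i)\le2\sum h(a_i)\le4\sum\{w_i+h(w_i)\}$, which proves the equivalence. The last assertion follows from $w\log(1/w)\le2w\log i+i^{-2}$, valid for $i\ge1$.

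**LEMMA 2.5.** Let $EY<\infty$ and $\epsilon>0$. Let $D_0,D_1,\ldots$ be nonrandom sets of positive integers, and put $\tau_i=\sup_{n\in D_i}T_n(\epsilon2^i)$, with $\sup\emptyset=0$. Let $\Delta$ consist of the pairs $(i,k)$, $k\ge i$, for which $D_i$ meets $[2^k,2^{k+1})$. Then $\sum_i2^i\tau_i$ is a.s. finite or a.s. infinite according as

$$\sum_{(i,k)\in\Delta}2^i\min\{2^{-k},T(\epsilon2^i)\} \tag{2.5}$$

converges or diverges.

**PROOF.** Put $p_i=T(\epsilon2^i)$, so that $\sum2^ip_i<\infty$. Indices with $p_i=0$ may be ignored.

Suppose that (2.5) converges. Let $\tau_i'$ be the supremum defining $\tau_i$, restricted to $n\ge2^i$. Since $P(\tau_i\ne\tau_i')\le2^ip_i$, almost surely $\tau_i=\tau_i'$ for all large $i$.

The sequence $T_n(\epsilon2^i)$ is a reversed martingale, so Doob's $L^2$ inequality gives

$$E\sup_{n\ge1/p_i}T_n(\epsilon2^i)\le2(2p_i^2)^{1/2}\le3p_i .$$

If $n<1/p_i$ and $2^k\le n<2^{k+1}$, then $T_n(\epsilon2^i)\le2T_{2^{k+1}}(\epsilon2^i)$. The right side has mean $2p_i=2\min(2^{-k},p_i)$. Therefore

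$$E\tau_i'\le3p_i+2\sum_{k:(i,k)\in\Delta}\min(2^{-k},p_i),$$

and $\sum2^iE\tau_i'<\infty$.

Suppose now that (2.5) diverges. Let $B_k=\max\{Y_l:2^{k-1}<l\le2^k\}$ and

$$Z_k=\sum_{i:(i,k)\in\Delta}2^{i-k}I[B_k>\epsilon2^i].$$

The $Z_k$ are independent and lie in $[0,2]$. Also

$$P(B_k>\epsilon2^i)\ge1-\exp(-2^{k-1}p_i)\ge\tfrac14\min(1,2^kp_i).$$

Thus $\sum EZ_k=\infty$, and so $\sum Z_k=\infty$ a.s.

If $(i,k)\in\Delta$ and $B_k>\epsilon2^i$, then $\tau_i\ge2^{-k-1}$. For fixed $i$, the sum of $2^{-k}$ over all such $k$ is therefore at most $4\tau_i$. Hence $\sum Z_k\le4\sum2^i\tau_i$, and the lemma follows.

When every $D_i$ is the set of all positive integers, (2.5) equals $\sum_ih(2^iT(\epsilon2^i))$. The two lemmas therefore give

$$\int_0^1\bar Q(u)\,du=\int_0^\infty\bar T(y)\,dy<\infty\ \text{ a.s.}\quad\Longleftrightarrow\quad Y\in\mathcal H. \tag{2.6}$$

This remains true when $EY=\infty$, because $\bar T\ge T$ a.s.

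The next lemma shows that the strong law can fail only through a single summand.

**LEMMA 2.6.** If $EY<\infty$, then

$$\frac1m\Big\{\sum_{j=1}^mQ_n(U_j)-\max_{j\le m}Q_n(U_j)\Big\}\to EY\quad\text{a.s. as }m,n\to\infty .$$

**PROOF.** The left side equals

$$\frac1m\int_0^\infty\big(N_m(T_n(y))-1\big)^+dy. \tag{2.7}$$

Fix an integer $s\ge0$. By the Glivenko–Cantelli theorem for $\{U_j\}$ and for $\{Y_l\}$, the contribution of $[0,2^s]$ tends a.s. to $\int_0^{2^s}T(y)\,dy$. We must bound the rest.

For $0\le\tau\le1$ let $R_M(\tau)=\sup_{0\le t\le\tau}(N_M(t)-1-3Mt)^+$. We claim that

$$ER_M(\tau)^q\le C\min\{1,(M\tau)^2\}\le C(M\tau)^{5/4},\qquad q=1,2. \tag{2.8}$$

First, $R_M(\tau)^q\le N_M(\tau)(N_M(\tau)-1)$, whose mean is at most $(M\tau)^2$. Second, if $R_M(\tau)>x\ge0$, then for some integer $k>x$ at least $k$ of $U_1,\ldots,U_M$ are below $k/(3M)$. Hence

$$P(R_M(\tau)>x)\le\sum_{k>x}\binom Mk\Big(\frac k{3M}\Big)^k\le\sum_{k>x}(e/3)^k .$$

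These two bounds prove (2.8).

Let $A_i=2^i\bar T(2^i)$ and $a_i=2^iT(2^i)$. The maximal inequality for reversed martingales gives $P(A_i>x)\le a_i/x$. Integration yields $E\min(1,A_i)^{5/4}\le5a_i$, so $\sum A_i^{5/4}<\infty$ a.s. Fix data with this property, and put

$$V_l=\sum_{i\ge0}2^{i-l}R_{2^l}(\bar T(2^i))=V_l'+V_l'',$$

where $V_l'$ contains the terms with $i\le l$. The Cauchy–Schwarz inequality and (2.8) give

$$E^*(V_l')^2\le C\sum_{i\le l}2^{-3(l-i)/2}(2^{l-i}A_i)^{5/4}=C\sum_{i\le l}2^{-(l-i)/4}A_i^{5/4}.$$

By (2.8) with $q=1$,

$$E^*V_l''\le C\sum_{i>l}2^{-(i-l)/4}A_i^{5/4}.$$

Both bounds are summable in $l$, so $V_l\to0$ a.s.

Let $2^{l-1}<m\le2^l$. For $2^i\le y<2^{i+1}$ and every $n$, the integrand in (2.7) is at most $3\cdot2^lT_n(y)+R_{2^l}(\bar T(2^i))$. The contribution of $(2^s,\infty)$ to (2.7) is therefore at most

$$6\int_{2^s}^\infty T_n(y)\,dy+2V_l .$$

This tends a.s. to $6E(Y-2^s)^+$ as $m,n\to\infty$. Letting $s\to\infty$ proves the lemma.

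**PROOF OF THEOREM 2.1.** We apply Lemma 2.5 with the finite, disjoint sets $D_i=\{n:2^i\le m(n)<2^{i+1}\}$.

Assume (2.1), take $Y$ as in (2.4), and let $\epsilon>0$. Then $\sum2^i\tau_i<\infty$ a.s., and

$$P^*\Big(\min_{j\le2^{i+1}}U_j<\tau_i\Big)\le2^{i+1}\tau_i .$$

By the Borel–Cantelli lemma, almost surely for all large $i$,

$$Q_n(U_j)\le\epsilon2^i\quad\text{for all }n\in D_i\text{ and }j\le2^{i+1}. \tag{2.9}$$

Hence $\max_{j\le m(n)}Q_n(U_j)=o(m(n))$ a.s., and Lemma 2.6 gives (1.2).

Now suppose that the series in (2.1) diverges for some $\epsilon$, and consider any scheme. Take $Y=|X|^r$. Fix data for which $\sum2^i\tau_i=\infty$, $\mu_{n;r}\to\mu_r$, and

$$\rho(K):=\sup_nE^*|X_{n1}|^rI[|X_{n1}|^r>K]\to0\quad\text{as }K\to\infty .$$

Almost all data have these properties, by Lemma 2.5 and the strong law.

For each nonempty $D_i$ choose $n_i\in D_i$ at which $\tau_i$ is attained, and put $m_i=m(n_i)$. For $2^{i-1}<j\le2^i$ define

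$$\Gamma_j=\{|X_{n_ij}|^r>\epsilon2^i\},\qquad G_j=\Big\{\Big|\sum_{l\le m_i,\ l\ne j}(X_{n_il}^r-\mu_{n_i;r})\Big|>\epsilon2^{i-2}\Big\}.$$

Both events are taken to be empty if $D_i$ is empty. Truncation at $K$ shows that the sum in $G_j$ has absolute mean at most $K\sqrt{m_i}+2m_i\rho(K)$. Hence $P^*(G_j)\to0$.

Since $\sum2^i\tau_i=\infty$, we have $\lambda_t:=\sum_{j\le t}P^*(\Gamma_j)\to\infty$. By (S2) the $\Gamma_j$ are pairwise independent, so Chebyshev's inequality gives

$$\lambda_t^{-1}\sum_{j\le t}I[\Gamma_j]\to1\quad\text{in }P^*\text{-probability}.$$

By (S1), $\Gamma_j$ is independent of $G_j$, so $\lambda_t^{-1}\sum_{j\le t}I[\Gamma_j\cap G_j]\to0$ in mean. It follows that, with $P^*$-probability 1, infinitely many of the events $\Gamma_j\setminus G_j$ occur.

For large $i$ we have $|\mu_{n_i;r}|\le\epsilon2^{i-2}$. Since $j\le m_i<2^{i+1}$, on $\Gamma_j\setminus G_j$ we then have

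$$|\mu^*_{m_i,n_i;r}-\mu_{n_i;r}|\ge\epsilon2^{i-1}/m_i\ge\epsilon/4 .$$

The $n_i$ are distinct, so the upper limit in the theorem is a.s. at least $\epsilon/4$.

**PROOF OF THEOREM 2.2.** Assume (i), take $Y$ as in (2.4), and let every $D_i$ be the set of all positive integers. Lemmas 2.4 and 2.5 give $\sum2^i\tau_i<\infty$ a.s. for each $\epsilon>0$. Thus (2.9) holds, and $\sup_n\max_{j\le m}Q_n(U_j)=o(m)$ a.s. Lemma 2.6 now gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Put $a_i=2^iP(|X|^r>2^i)$ and $c_k(s)=\sum_{s\le i\le k}\min(2^{i-k},a_i)$. By Lemma 2.4,

$$\sum_kc_k(s)=\sum_{i\ge s}h(a_i)=\infty\quad\text{for every }s .$$

Choose $0=k_0<k_1<\cdots$ with $\sum_{k_s\le k<k_{s+1}}c_k(s)\ge1$. For $k_s\le k<k_{s+1}$, let $m(n)$ take exactly the values $2^s,2^{s+1},\ldots,2^k$ as $n$ runs through $[2^k,2^{k+1})$. This is possible because $1\le k-s+1\le2^k$. Then $m(n)\to\infty$, and (2.1) fails for $\epsilon=1$. By Theorem 2.1, (iii) fails.

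For Theorem 2.3 we use three known results. In the first two, $S_m$ is the sum of $m$ independent copies of a mean zero random element $\xi$ of a separable Banach space. We write

$$b_m=\sqrt{mLLm},\qquad \nu_m(f)=\sum_{j\le m}\Big\{f(U_j)-\int_0^1f\Big\}.$$

(A) (de Acosta [14].) If $1\le p<2$, $E\|\xi\|^p<\infty$ and $S_m/m^{1/p}\to0$ in probability, then $S_m/m^{1/p}\to0$ a.s.

(B) (Ledoux and Talagrand [15, Section 8.2].) Suppose that $E(\|\xi\|^2/LL\|\xi\|)<\infty$ and that $S_m/b_m\to0$ in probability. Suppose also that the variables $\phi(\xi)^2$, for $\phi$ in the dual unit ball, are uniformly integrable. Then

$$\limsup_m\frac{\|S_m\|}{\sqrt2\,b_m}=\sup_{\|\phi\|\le1}\{E\phi(\xi)^2\}^{1/2}\quad\text{a.s.}$$

(C) (van der Vaart and Wellner [16, Lemma 3.4.2].) Let $\mathcal F$ be a finite class of measurable functions on $(0,1)$ with $\|f\|_2<\delta$ and $|f|\le z$. Let $\mathcal N(\eta)$ be the least number of brackets $\{f:f'\le f\le f''\}$ with $\|f''-f'\|_2<\eta$ needed to cover $\mathcal F$. Put $J=\int_0^\delta\{1+\log\mathcal N(\eta)\}^{1/2}d\eta$. Then

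$$E\max_{f\in\mathcal F}|\nu_m(f)|\le C\big(\sqrt m\,J+zJ^2/\delta^2\big).$$

**PROOF OF THEOREM 2.3.** For the direct assertions take $Y$ as in (2.4). By the strong law and the Dvoretzky–Kiefer–Wolfowitz inequality, we may fix data for which $\int Q_n\to\int Q$ and

$$\sup_y|T_n(y)-T(y)|\le n^{-1/3}\quad\text{for all large }n. \tag{2.10}$$

Then $f_n:=Q_n-Q\to0$ almost everywhere. Thus, under $P^*$,

$$\xi_j=\Big(f_n(U_j)-\int_0^1f_n\Big)_{n\ge1},\qquad j\ge1,$$

are i.i.d. centered random elements of the sequence space $c_0$. With $S_m=\xi_1+\cdots+\xi_m$,

$$\|\xi_j\|\le\bar Q(U_j)+\sup_n\Big|\int f_n\Big|,\qquad \|S_m\|=\sup_n|\nu_m(f_n)|. \tag{2.11}$$

*Part (a).* Let $|X|^{rp}\in\mathcal H$. By (2.6) applied to $Y^p$, we may assume that $\int\bar Q^p<\infty$. Hence $E^*\|\xi_1\|^p<\infty$ and $\bar T(y)=o(y^{-p})$.

Put $\alpha_m(t)=N_m(t)-mt$. Then $\nu_m(Q_n)=\int_0^\infty\alpha_m(T_n(y))\,dy$, and similarly for $Q$. Moreover,

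$$E\sup_{t\le\tau}|\alpha_m(t)|\le4\min(\sqrt{m\tau},\,m\tau).$$

The first bound follows from symmetrization and Doob's inequality. The second follows from $|\alpha_m(t)|\le N_m(\tau)+m\tau$. Since $1<p<2$,

$$E^*\|S_m\|\le8\sqrt m\int_0^{m^{1/p}}\bar T(y)^{1/2}dy+8m\int_{m^{1/p}}^\infty\bar T(y)\,dy=o(m^{1/p}).$$

By (A), $\|S_m\|=o(m^{1/p})$ a.s. The classical Marcinkiewicz–Zygmund law gives $\nu_m(Q)=o(m^{1/p})$ a.s. Hence $\sup_n|\nu_m(Q_n)|=o(m^{1/p})$ a.s., as required.

Conversely, assume the convergence in (a). Taking differences in $m$ gives $(X_{nm}^r-\mu_{n;r})/m^{1/p}\to0$ a.s. as $m,n\to\infty$. The sequence $\mu_{n;r}$ is bounded, and so is each fixed row. Hence, almost surely, $\sup_n|X_{nm}|^{rp}\le m$ for all large $m$. These suprema are i.i.d. under $P^*$, so they have finite mean by the Borel–Cantelli lemma. In particular,

$$\int_0^\infty\sup_nP^*(|X_{n1}|^{rp}>y)\,dy<\infty\quad\text{a.s.}$$

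By (2.6), $|X|^{rp}\in\mathcal H$.

*Part (b).* Let $EX^{2r}<\infty$. We verify the three hypotheses of (B).

The function $\psi(y)=y^2/LLy$ is continuous and increasing, and $\psi(y)\,LL\psi(y)\le2y^2$. By Lemma 2.4, $\psi(Y)\in\mathcal H$. By (2.6) we may therefore assume that $\int\psi(\bar Q)<\infty$. Since $\psi(2y)\le4\psi(y)$, (2.11) gives $E^*\psi(\|\xi_1\|)<\infty$. In other words, the iterated logarithm lost in passing from $Q$ to $\bar Q$ is the one that (B) allows us to lose.

We may also assume that $s_n:=\int Q_n^2=n^{-1}\sum_{l\le n}Y_l^2\to\int Q^2$. Together with convergence almost everywhere, this gives $\|f_n\|_2\to0$. Thus the $Q_n^2$ are uniformly integrable, and so are the squares of the coordinates $\xi_{1,n}$ of $\xi_1$. For $\phi$ in the unit ball of $\ell^1=c_0^*$,

$$\phi(\xi_1)^2\le\sum_n|\phi_n|\,\xi_{1,n}^2. \tag{2.12}$$

This gives the uniform integrability required in (B).

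It remains to prove that

$$\sup_n|\nu_m(f_n)|/b_m\to0\quad\text{in }P^*\text{-probability}. \tag{2.13}$$

Fix $\delta>0$ and put $z=\delta\sqrt{m/LLm}$, so that $m/z=b_m/\delta$. Let $\Lambda_m=\sup_{0<t\le1}N_m(t)/(mt)$. Then $\Lambda_m\ge1$. Since $N_m(t)/(mt)$ is a reversed martingale in $t$, we have $P(\Lambda_m>x)\le1/x$. Now

$$\sum_{j\le m}(Q_n(U_j)-z)^+=\int_z^\infty N_m(T_n(y))\,dy\le\Lambda_m\,m\int_0^1(Q_n-z)^+ .$$

Consequently

$$\sup_n|\nu_m((Q_n-z)^+)|\le\Lambda_m\frac mz\sup_n\int Q_n^2I[Q_n>z]=\Lambda_m\,o(b_m).$$

The same holds for $Q$. In (2.13) we may therefore replace $f_n$ by

$$\tilde f_n=\min(Q_n,z)-\min(Q,z),$$

which satisfies $|\tilde f_n|\le\min(|f_n|,z)$. Choose $n_0$ such that $\|f_n\|_2<\delta$ for $n\ge n_0$. We treat three ranges of $n$, with $m$ large.

For each of the finitely many $n<n_0$, we have $E^*|\nu_m(\tilde f_n)|\le\sqrt m\,\|f_n\|_2=o(b_m)$.

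For $n>m^6$, (2.10) gives

$$|\tilde f_n(u)|\le\int_0^zI[\,|u-T(y)|\le m^{-2}]\,dy .$$

The right side does not depend on $n$, and its integral over $u$ is at most $2zm^{-2}$. Hence $E^*\sup_{n>m^6}|\nu_m(\tilde f_n)|\le4z/m\to0$.

For $n_0\le n\le m^6$ we use the fact that the path $n\mapsto Q_n^2$ is short in $L^1$. We have $Q_n(u)^2=\int_0^\infty2yI[u<T_n(y)]\,dy$ and $T_{n+1}(y)-T_n(y)=(I[Y_{n+1}>y]-T_n(y))/(n+1)$. Therefore

$$\|Q_{n+1}^2-Q_n^2\|_1\le\int_0^\infty2y|T_{n+1}(y)-T_n(y)|\,dy\le\frac{Y_{n+1}^2+s_n}{n+1}=s_{n+1}-s_n+\frac{2s_n}{n+1}.$$

Put $\ell_n=\sum_{k<n}\|Q_{k+1}^2-Q_k^2\|_1$. Since $s_n$ is bounded, $\ell_{m^6}\le c\log m$, where $c$ depends only on the data.

Given $\eta>0$, divide $[n_0,m^6]$ into the intervals on which $\lfloor\ell_n/\eta^2\rfloor$ is constant. With maxima and minima taken over one such interval,

$$\int(\max Q_n-\min Q_n)^2\le\int(\max Q_n^2-\min Q_n^2)<\eta^2 .$$

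Truncating at $z$ and subtracting a fixed function do not enlarge these brackets. So the class $\{\tilde f_n:n_0\le n\le m^6\}$ has $\mathcal N(\eta)\le1+c\eta^{-2}\log m$. It follows that $J\le2\delta\sqrt{LLm}$ for large $m$, and (C) yields

$$E^*\max_{n_0\le n\le m^6}|\nu_m(\tilde f_n)|\le C(2\delta b_m+4z\,LLm)=6C\delta b_m .$$

Since $\delta$ is arbitrary, (2.13) follows.

The hypotheses of (B) remain true if the coordinates with $n<n_1$ are deleted. By (B) and (2.12),

$$\limsup_{m\to\infty}\ \sup_{n\ge n_1}\frac{|\nu_m(f_n)|}{\sqrt2\,b_m}\le\sup_{n\ge n_1}\|f_n\|_2\quad\text{a.s.}$$

Letting $n_1\to\infty$ proves (2.2). The Hartman–Wintner theorem for the i.i.d. variables $F^{-1}(U_j)^r$ then gives (2.3) and its version for $m=n$.

Finally, for fixed $n$, the upper limit over $m$ of the expression in (2.3) is the standard deviation of $X_{n1}^r$ under $P^*$. If $EX^{2r}=\infty$, this tends a.s. to infinity with $n$. The theorem is proved.

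The first corollary shows that the statement of [4] is true for the sorted scheme under weaker hypotheses.

**COROLLARY 2.7.** Let $m(n)\to\infty$. The sorted scheme satisfies (1.2) in each of the following cases:

(a) $E|X|^rLL|X|<\infty$;

(b) $E|X|^r<\infty$ and $\liminf m(n)/n>0$;

(c) $E|X|^r<\infty$ and $m(n)=O(n/(\log n)^\gamma)$ for some $\gamma>1$.

In particular, $E|X|^r<\infty$ suffices when $m(n)=\lceil n^\beta\rceil$, for every $\beta>0$.

**PROOF.** Case (a) follows from Lemma 2.4 and Theorem 2.2. In case (b), $k-i$ is bounded on $\Delta$, so the series in (2.1) is at most a multiple of $\sum2^iP(|X|^r>\epsilon2^i)<\infty$. In case (c), $\sum_{i:(i,k)\in\Delta}2^{i-k}=O(k^{-\gamma})$, which is summable in $k$.

**COROLLARY 2.8.** Let $\varphi\ge1$ be nondecreasing on $[0,\infty)$, with $\varphi(y)=o(LLy)$. There are a random variable $X\ge0$ with $EX^r\varphi(X^r)<\infty$ and a nondecreasing sequence $m(n)\le n$ with $\log m(n)/\log n\to1$ for which no scheme satisfies (1.2).

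**PROOF.** Choose integers $M_t\ge3$, $t\ge1$, with $M_{t+1}\ge2M_t$ and $\varphi(2^{4M_t^2})\le2^{-t}\log M_t$. Put $v_s=1/(M_t\log M_t)$ for $M_t<s\le2M_t$, and $v_s=0$ for all other $s$. Let $X^r$ equal $2^{s^2}$ with probability $v_s2^{-s^2}$, and $0$ with the remaining probability. Then

$$EX^r\varphi(X^r)\le\sum_t2^{-t}<\infty,\qquad\sum_sv_s\log(1/v_s)\ge\sum_t1=\infty .$$

Let $m(n)=2^{s^2}$ for $2^{s^2}\le n<2^{(s+1)^2}$, $s\ge0$. Then $\Delta=\{(s^2,s^2+d):s\ge0,\ 0\le d\le2s\}$. For $\epsilon=1/2$ the series in (2.1) is at least

$$\sum_s\sum_{d=0}^{2s}\min(2^{-d},v_s)\ge\sum_s\{h(v_s)-4^{-s}\}=\infty .$$

Theorem 2.1 now applies.

**REMARKS.** 1. With independent rows, the hypotheses of [4] do not imply (1.2). The following example is of the kind used for necessary conditions in [6] and [7]. Let $r=1$, $P(X>x)=x^{-3}$ for $x\ge1$, and $m(n)=\lceil n^{1/4}\rceil$. The hypotheses of [4] hold with $\delta=1$. Since $P(\max_{l\le n}X_l\le n^{0.3})\le\exp(-n^{0.1})$, the sample maximum a.s. exceeds $n^{0.3}$ for all large $n$. The draw $X_{n1}$ equals this maximum with $P^*$-probability $1/n$, and hence does so infinitely often. Thus $\limsup_n\mu^*_{m(n),n;1}=\infty$ a.s. The gap in [4] is at its formula (2.7), which needs $E|X|^{q_j-1+\delta}<\infty$ also for $q_j>2$.

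2. Some restriction such as (S2) is needed for our question to have content. Under (S1) alone, $\mu^*_{m(n),n;r}\to\mu_r$ in $P^*$-probability for almost all data. One could generate all these moments from a single uniform variable through their quantile functions, and afterwards draw each row conditionally on its moment. Then (1.2) would always hold, but only because the value of each moment was chosen before the sample was drawn.

3. Enlarging the bootstrap sample can destroy strong consistency. For the variable $X$ of Corollary 2.8, the sorted scheme is strongly consistent for the sizes $\lceil\sqrt n\rceil$ and for the sizes $n$, by Corollary 2.7. No scheme is strongly consistent for the intermediate sizes constructed there.
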